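# A Short Proof of Convergence for Hybrid Teams of Learning Automata

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the convergence theorem of Rajaraman and Sastry for a team of finite action and continuous action learning automata with common payoff. From every initial state, the ODE followed by the algorithm converges to a single equilibrium, and every equilibrium other than a maximal point is unstable. Both facts follow from one energy identity and Łojasiewicz's classical gradient inequality. No smoothness of the payoff, and no condition on its maxima, is needed. The original statement leaves the exception for unstable equilibria implicit and has the wrong reinforcement in one update. We show by examples that neither amendment can be avoided.**

***Index Terms*—Common payoff games, learning automata, Łojasiewicz inequality, ODE method, stochastic optimization.**

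## I. Introduction

Learning from noisy examples often calls for maximizing an expected reward over parameters of two kinds. A rule involving nominal and linear attributes, for instance, is described by some discrete choices and some real thresholds. Rajaraman and Sastry [1] assign a finite action set learning automaton (FALA) to each discrete parameter and a continuous action set learning automaton (CALA) to each real one. Their work combines earlier analyses of FALA games [2] and of CALA [3]. Their main result [1, Theorem 4.1] is that, under a common payoff, this hybrid team converges to a *maximal point*, a kind of local optimum of the expected payoff.

The meaning of convergence here is fixed by [1, Sec. III], and it has three parts.

1. For small step size, the algorithm follows an ordinary differential equation (ODE).
2. Every solution of the ODE converges to an equilibrium.
3. Every equilibrium that is not a maximal point is unstable.

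The argument in [1] takes the first part from [2] and [3]. For the others it uses two facts about Nash equilibria, a classification of the equilibria by cases, and an invariance principle. Two steps are left unproved. The invariance principle gives convergence to a set rather than to a point. Also, instability in the continuous variables is treated as evident, although a smooth gradient system can have a stable equilibrium that is not a local optimum [4]. We know of no other proof for the hybrid team.

In this paper we prove all three parts under fewer assumptions, using no result from [1]–[3]. The idea is to write both the action probabilities and the excess of each standard deviation over its lower bound as squares. The Lyapunov function of [1] then becomes an analytic function of unconstrained variables. One inequality for this function gives convergence and instability together, for both kinds of automata, with no separate treatment of boundary points.

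The theorem cannot be read as saying that *every* solution tends to a maximal point. That statement is false, even for an open set of initial states. One symbol in the printed algorithm must also be changed to agree with the ODE studied in [1] (Remark 2.1).

The tools we use are known. The computation of the drift is the likelihood ratio identity of Williams [5], and the comparison with the ODE is the usual Gronwall argument [6]. The finite length argument is due to Łojasiewicz [7], and its connection with stability to Absil and Kurdyka [4]. The square root map of the simplex is Akin's [8]; see [9] for its use in optimization.

Convergence of replicator equations to a single point was proved by entropy methods in [10] and [11]. Łojasiewicz's inequality has been applied to interior limit points of population dynamics [12], to the mean shift algorithm [13], and to regularized learning on polytopes [14]. The heat equation is used in the analysis of Gaussian smoothing in, e.g., [15]. Our contribution is the reduction of the hybrid system to these tools, together with the counterexamples.

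Section II describes the model. Section III derives the ODE and analyzes it for games with a potential. Section IV deduces the main theorem. Section V contains the counterexamples, and Section VI compares the two proofs.

## II. Problem Formulation

The team has $N$ FALA's, each with a finite action set, and $M$ CALA's. Its state is
$$S=(P,\mu,\sigma)\in\mathcal K=\Delta\times\Re^M\times\Re^M,$$
where $P=(p_1,\dots,p_N)$ lists the action probability vectors and $\Delta$ is the corresponding product of simplices. Fix $K>0$ and $\sigma_L>0$, and put
$$s_j=\max(\sigma_j,\sigma_L),\qquad z(S)=(P,\mu,s)\in\mathcal Z=\Delta\times\Re^M\times[\sigma_L,\infty)^M.$$
Neighborhoods are taken relative to $\mathcal K$ or $\mathcal Z$, and stability is in the sense of Lyapunov.

At each instant the team draws, independently, actions $a_i$ with distribution $p_i$ and standard normal variables $\zeta_j$. It sets $x_j=\mu_j+s_j\zeta_j$. Player $l$ has a measurable payoff function $F^l$ with values in $[0,1]$, and receives two reinforcements $r_l,r'_l\in[0,1]$. Given the past and $(a,x)$, their means are $F^l(a,x)$ and $F^l(a,\mu)$, respectively. With step size $\lambda\in(0,1)$, the state $S(k+1)$ is obtained from $S(k)$ by
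$$p_i\leftarrow p_i+\lambda r_i(e_{a_i}-p_i),\tag{2.1}$$
$$\mu_j\leftarrow\mu_j+\lambda(r_{N+j}-r'_{N+j})\,\zeta_j/s_j,\tag{2.2}$$
$$\sigma_j\leftarrow\sigma_j+\lambda(r_{N+j}-r'_{N+j})(\zeta_j^2-1)/s_j-\lambda K(\sigma_j-\sigma_L),\tag{2.3}$$
where $e_q$ is the $q$th unit vector.

*Remark 2.1:* Equation (2.7) of [1] has $r'_i$ where (2.1) has $r_i$. The drift used throughout that paper, [1, (3.21)], is the drift of (2.1), so we regard the prime as a misprint. With the prime the theorem is false (Example 5.2).

Let $n(x;\mu,s)$ be the normal density with mean $\mu$ and standard deviation $s$. The expected payoff of player $l$ is
$$G^l(P,\mu,s)=\sum_a\prod_i p_{ia_i}\int_{\Re^M}F^l(a,x)\prod_j n(x_j;\mu_j,s_j)\,dx.\tag{2.4}$$

*Definition 2.1 ([1]):* A state $S^*$, with $z(S^*)=(P^*,\mu^*,s^*)$, is a *maximal point* if

1. for each $i$, the vector $p_i^*$ maximizes $G^i$ over the $i$th simplex, the other variables being fixed;
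2. for each $j$, the vector $\mu^*$ is a local maximum of $G^{N+j}(P^*,\cdot,s^*)$.

It is *strict* if all these maxima are strict.

Write
$$h_{iq}=\frac{\partial G^i}{\partial p_{iq}},\qquad \beta_j=\frac{\partial G^{N+j}}{\partial\mu_j},\qquad \gamma_j=\frac{\partial G^{N+j}}{\partial s_j}.$$
Thus $h_{iq}$ is the expected payoff of the $i$th FALA when it plays $q$, and $\sum_q p_{iq}h_{iq}=G^i$.

*Lemma 2.1:* Each $G^l$ is real analytic where all $s_j>0$, and its first and second derivatives are bounded on $\mathcal Z$. On $\mathcal Z$,
$$\beta_j=E\Big[F^{N+j}(a,x)\frac{\zeta_j}{s_j}\Big],\qquad \gamma_j=E\Big[F^{N+j}(a,x)\frac{\zeta_j^2-1}{s_j}\Big]=s_j\frac{\partial^2G^{N+j}}{\partial\mu_j^2}.\tag{2.5}$$

*Proof:* On a small complex neighborhood of a real point $(\mu,s)$ with $s>0$, the density $n$ is holomorphic in $(\mu,s)$ and bounded by $Ce^{-cx^2}$ for some $C,c>0$. Hence (2.4) is analytic and can be differentiated under the integral. With $\zeta=(x-\mu)/s$, we have $\partial_\mu n=n\zeta/s$ and $\partial_s n=n(\zeta^2-1)/s=s\,\partial_\mu^2n$. This gives (2.5). Every derivative of order $m$ is $s^{-m}n$ times a polynomial in $\zeta$, which gives the bounds. ■

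## III. Analysis of the Algorithm

We first compare the algorithm with an ODE and then study the solutions of that ODE. The ODE is $\dot X=f(X)$, with components
$$\dot p_{iq}=p_{iq}(h_{iq}-G^i),\qquad \dot\mu_j=\beta_j,\qquad \dot\sigma_j=\gamma_j-K(\sigma_j-\sigma_L),\tag{3.6}$$
where $h_{iq},G^i,\beta_j,\gamma_j$ are evaluated at $z(X)$. These equations preserve $p_{iq}\ge0$ and $\sum_qp_{iq}=1$. By Lemma 2.1, $f$ is Lipschitz on $\mathcal K$. So there is a unique solution for all $t\ge0$ from each initial state.

*Theorem 3.1:* Let $X$ solve (3.6) with $X(0)=S(0)$, and put $S^\lambda(t)=S(\lfloor t/\lambda\rfloor)$. For each $T<\infty$,
$$E\sup_{t\le T}|S^\lambda(t)-X(t)|=O(\sqrt\lambda)\qquad\text{as }\lambda\to0.$$

*Proof:* The conditional mean of $r'_l$ does not depend on $\zeta$, while $\zeta_j$ and $\zeta_j^2-1$ have mean zero. So the terms containing $r'_l$ contribute no drift. By (2.1)–(2.3) and (2.5),
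$$S(k+1)=S(k)+\lambda f(S(k))+\lambda\xi_k,$$
where the $\xi_k$ are martingale differences. Their second moments are bounded because $s_j\ge\sigma_L$. By Doob's inequality, $E\max_{k\le T/\lambda}|\lambda\sum_{m<k}\xi_m|=O(\sqrt\lambda)$.

The sequence $X(k\lambda)$ obeys the same recursion with $O(\lambda^2)$ in place of $\lambda\xi_k$. Hence $\delta_k=E\max_{m\le k}|S(m)-X(m\lambda)|$ satisfies
$$\delta_k\le O(\sqrt\lambda)+\lambda\,\mathrm{Lip}(f)\sum_{m<k}\delta_m,\qquad k\le T/\lambda.$$
Gronwall's inequality gives $\delta_k=O(\sqrt\lambda)$. Between grid points, $X$ moves by $O(\lambda)$. ■

### A. Analysis of the ODE

Write $z(t)=z(X(t))$. The last equation of (3.6) gives
$$\sigma_j(t)-\sigma_L=e^{-Kt}(\sigma_j(0)-\sigma_L)+\int_0^te^{-K(t-\tau)}\gamma_j(z(\tau))\,d\tau.\tag{3.7}$$
By (2.5), $|\gamma_j|\le2/\sigma_L$. Thus $\sigma(t)$ is always bounded, and it converges whenever $z(t)$ does. It is therefore enough to follow $z(t)$.

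*Definition 3.1:* A function $W$, differentiable on an open set containing $\mathcal Z$, is a *potential* if there are constants $b_1,b_2,b_3>0$ such that, on $\mathcal Z$,
$$\frac{\partial W}{\partial p_{iq}}=b_1h_{iq},\qquad \frac{\partial W}{\partial\mu_j}=b_2\beta_j,\qquad \frac{\partial W}{\partial s_j}=b_3v_j,$$
where $v_j=\gamma_j-K(s_j-\sigma_L)$.

These are the conditions placed on $-\Theta$ in [1, Theorem 3.3], required here only where all $\sigma_j\ge\sigma_L$. For the rest of this section, assume that a potential exists, and define
$$D(z)=b_1\sum_{i,q}p_{iq}(h_{iq}-G^i)^2+b_2\sum_j\beta_j^2+b_3\sum_{j:\,s_j>\sigma_L}v_j^2.$$

The curve $z(t)$ is locally Lipschitz, and so is $W(z(t))$. Wherever $\dot s_j$ exists, it equals $v_j$ if $s_j>\sigma_L$, and it is zero if $s_j$ is at its minimum $\sigma_L$. The chain rule and $\sum_qp_{iq}(h_{iq}-G^i)=0$ now give the energy identity
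$$\frac{d}{dt}W(z(t))=D(z(t))\ge b\,|\dot z(t)|^2\quad\text{for almost all }t,\tag{3.8}$$
where $b=\min(b_1,b_2,b_3)$. In particular, $D$ vanishes at equilibria.

We use the following classical result.

*Łojasiewicz's inequality [7]:* If $\psi$ is real analytic near $w^*\in\Re^m$, there are $\theta\in(0,1)$ and $C>0$ such that $|\psi(w)-\psi(w^*)|^\theta\le C|\nabla\psi(w)|$ for all $w$ near $w^*$.

*Lemma 3.1:* For every $z^*\in\mathcal Z$ there are a neighborhood $U$ of $z^*$ and constants $\theta\in(0,1)$ and $C>0$ such that
$$|W(z)-W(z^*)|^\theta\le C\sqrt{D(z)},\qquad z\in U.\tag{3.9}$$

*Proof:* Substitute
$$p_{iq}=y_{iq}^2/|y_i|^2,\qquad s_j=\sigma_L+u_j^2.$$
Then $W$ becomes a function $\psi(y,\mu,u)$ on the open set where every $y_i\ne0$. Its partial derivatives are analytic by Lemma 2.1, so $\psi$ is analytic. At the point $y_{iq}=\sqrt{p_{iq}}$, $u_j=\sqrt{s_j-\sigma_L}$, which depends continuously on $z$, they are
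$$\frac{\partial\psi}{\partial y_{iq}}=2b_1\sqrt{p_{iq}}\,(h_{iq}-G^i),\qquad \frac{\partial\psi}{\partial\mu_j}=b_2\beta_j,\qquad \frac{\partial\psi}{\partial u_j}=2b_3\sqrt{s_j-\sigma_L}\;v_j.$$
So $|\nabla\psi|^2$ is at most a constant times $D(z)$ for $z$ near $z^*$. Apply Łojasiewicz's inequality to $\psi$. ■

*Theorem 3.2:* In a game with potential $W$,

1. every bounded solution of (3.6) converges to an equilibrium;
2. if $S^*$ is a stable equilibrium, then $z(S^*)$ is a local maximum of $W$ on $\mathcal Z$.

*Proof:*

1) Let $z^*$ be a limit point of $z(t)$. By (3.8), $d(t)=W(z^*)-W(z(t))$ decreases to zero. If it reaches zero, then $z(t)$ is constant from then on. Otherwise (3.8) and (3.9) give a constant $c>0$ such that, for almost all $t$ with $z(t)\in U$,
$$-\frac{d}{dt}\big[d(t)^{1-\theta}\big]=(1-\theta)\frac{D}{d(t)^{\theta}}\ge\frac{1-\theta}{C}\sqrt D\ge c\,|\dot z|.$$
Let $U$ contain the closed ball of radius $\rho$ about $z^*$. Choose $t_0$ with
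$$|z(t_0)-z^*|+d(t_0)^{1-\theta}/c<\rho.$$
As long as the curve stays in the ball, its length after $t_0$ is at most $d(t_0)^{1-\theta}/c$. So it never leaves the ball, has finite length, and converges. By (3.7), $X(t)$ converges too. The limit is an equilibrium because $f$ is continuous.

2) Take $U$ for $z^*=z(S^*)$. By stability and part 1, a solution starting close enough to $S^*$ converges to an equilibrium $S'$ with $z(S')\in U$. Since $D(z(S'))=0$, (3.9) gives $W(z(S'))=W(z^*)$. As $W$ is nondecreasing along the solution, $W(z(0))\le W(z^*)$. Finally, every point of $\mathcal Z$ near $z^*$ is the image of a state near $S^*$, except for points with $s_j>\sigma_L$ for some $j$ in $J=\{j:\sigma_j^*<\sigma_L\}$. For $j\in J$, we have $v_j(z^*)=K(\sigma_j^*-\sigma_L)<0$. So lowering these $s_j$ to $\sigma_L$ only increases $W$ near $z^*$, and the inequality holds at those points as well. ■

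*Remark 3.1:* Theorem 3.2 is the valid form of [1, Theorem 3.3]. A solution starting in a bounded set $\{W\ge c\}$ is bounded, by (3.7) and (3.8). Also, $W-b_1G^i$ does not depend on $p_i$, and $W-b_2G^{N+j}$ does not depend on $\mu_j$. So at a stable equilibrium each FALA plays a best reply and each CALA is locally optimal in its *own* mean. With different payoffs, maximality in the sense of Definition 2.1 can fail (Example 5.3).

## IV. Games with Common Payoff

Now let $F^l=F$, and hence $G^l=G$, for all $l$. Then
$$W(P,\mu,s)=G(P,\mu,s)-\frac K2\sum_j(s_j-\sigma_L)^2\tag{4.10}$$
is a potential with $b_1=b_2=b_3=1$. Up to sign, it is the function used in [1, Sec. IV]. The main theorem follows.

*Theorem 4.1:* Suppose, as in [1], that each $F(a,\cdot)$ vanishes outside a compact set. Let $K,\sigma_L>0$ be arbitrary.

1. From every initial state, the solution of (3.6) converges to a single equilibrium $S^*$, and the algorithm satisfies
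$$\lim_{t\to\infty}\ \lim_{\lambda\to0}E|S^\lambda(t)-S^*|=0.$$
2. Every equilibrium that is not a maximal point is unstable.

*Proof:*

1) Let $F$ vanish for $x\notin[-R,R]^M$. By (2.5), $\dot\mu_j=E[F(a,x)(x_j-\mu_j)]/s_j^2$. This is nonpositive when $\mu_j\ge R$ and nonnegative when $\mu_j\le-R$. Together with (3.7), this gives
$$|\mu_j(t)|\le\max\{|\mu_j(0)|,R\},\qquad |\sigma_j(t)-\sigma_L|\le\max\Big\{|\sigma_j(0)-\sigma_L|,\frac{2}{K\sigma_L}\Big\}.\tag{4.11}$$
So every solution is bounded, and Theorems 3.1 and 3.2 apply.

2) At a stable equilibrium, Theorem 3.2 and (4.10) show that $(P^*,\mu^*)$ is a local maximum of $G(\cdot,\cdot,s^*)$. Since $G$ is linear in each $p_i$, a local maximum in $p_i$ is a global one. So the equilibrium is a maximal point. ■

This completes the proof of the main theorem. The rest of the section is supplementary. We first make precise the sense in which unstable limits can be disregarded.

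*Corollary 4.1:* Under the hypothesis of Theorem 4.1, fix an initial state and $\epsilon>0$. There is a finite sequence of solutions of (3.6), the first starting at that state and the last converging to a maximal point, such that the jumps from the limit of each solution to the start of the next have total length less than $\epsilon$.

*Proof:* If the $m$th limit is not maximal, jump by less than $2^{-m}\epsilon$ to a state where $W$ is larger, and restart. By (4.11), all the limits lie in one compact set. By (3.9) and compactness, $W$ takes only finitely many values at the equilibria in that set. Its values at successive limits increase strictly, so the process stops. ■

The next result contains the asymptotic stability assertion of [1, Theorem 3.2] for common payoff. It does not need compact support.

*Theorem 4.2:* In a game with common payoff, let the equilibrium $S^*$ be a maximal point. Then $s_j^*=\sigma_L$ for all $j$. If the maximal point is strict, then $S^*$ is asymptotically stable.

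*Proof:* Put $z^*=z(S^*)$. By (3.6) and (2.5), $K(\sigma_j^*-\sigma_L)=s_j^*\,\partial^2G/\partial\mu_j^2\le0$. This is the first assertion.

Now let $S^*$ be strict. We claim that $z^*$ is a strict local maximum of $W$. By linearity, each $p_i^*$ is a vertex $e_{a_i}$, with $h_{ia_i}>h_{iq}$ near $z^*$ for all $q\ne a_i$. So, near $z^*$, replacing any $p_i\ne p_i^*$ by $p_i^*$ strictly increases $W$. We may therefore assume $P=P^*$.

Let $\mu^*$ be the unique maximum of $G(P^*,\cdot,s^*)$ within distance $2\epsilon$. Let $\xi$ have independent centered normal coordinates with variances $s_j^2-\sigma_L^2$. For $|\mu-\mu^*|<\epsilon$,
$$G(P^*,\mu,s)=E\,G(P^*,\mu+\xi,s^*)\le G(z^*)+\Pr(|\xi|\ge\epsilon)\le G(z^*)+O(|s-s^*|^3),$$
by Markov's inequality for $|\xi|^6$. For $s\ne s^*$ close to $s^*$, the quadratic term in (4.10) outweighs this error. For $s=s^*$, the claim is the hypothesis.

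Take a closed ball $B\subset U$ about $z^*$ on which $z^*$ is the only maximum of $W$. A solution starting close enough to $S^*$ has $W$ larger than anywhere on the bounding sphere, so $z(t)$ stays in $B$. Since $B$ can be arbitrarily small, (3.7) gives stability. The solution converges by Theorem 3.2, and $W=W(z^*)$ at the limit by (3.9). Hence $z(t)\to z^*$, and $X(t)\to S^*$ by (3.7). ■

*Remark 4.1:* The remaining assertions of [1, Theorem 3.2] can be read off (3.6), for any payoffs. If every $p_i$ is a vertex, then $\dot P=0$. At a maximal point, $\beta_j=0$ and $h_{iq}\le G^i$, with equality when $p_{iq}>0$, so $\dot\mu=0$ and $\dot P=0$. Finally, $\dot\sigma_j=0$ implies $|\sigma_j-\sigma_L|\le2/(K\sigma_L)$.

## V. Counterexamples to Stronger Statements

A FALA that starts with probability one on a strictly dominated action never changes its state. So neither the algorithm nor the ODE reaches a maximal point from every initial state. The examples below show failures that do not depend on such a special start.

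We take $\sigma_L=1$ and any $K>0$. All the payoffs are continuously differentiable with bounded gradient, and have finitely many local maxima where they are positive. Let $\eta(x)=(\max\{1-x^2,0\})^2$, and let $\bar\eta$ be its convolution with the standard normal density. Then $\bar\eta$ is even and analytic, and
$$\bar\eta'(\mu)=\int_0^1\eta'(x)\,[n(x;\mu,1)-n(-x;\mu,1)]\,dx<0\qquad(\mu>0).$$
Also $\bar\eta''(0)<0$ by (2.5), and $\bar\eta(0)\le\frac{16}{15\sqrt{2\pi}}<\frac12$.

*Example 5.1 (An open set attracted to a nonmaximal point):* Take one CALA, with $F(x)=w\eta(x)+\eta(x-2L)$. Put $g=G(\cdot,1)$. For $0<\mu\le L$,
$$g'(\mu)=|\bar\eta'(\mu)|\,(Q(\mu)-w),\qquad Q(\mu)=\bar\eta'(2L-\mu)/\bar\eta'(\mu).$$
We have $Q(0+)=\infty$ and $Q(L)=1$. Fix $L>1$ so large that $Q(1)<1$. Let $w\in(0,1)$ be the minimum of $Q$ on $(0,L]$. It is attained at an interior point $\mu^*$.

The analytic function $g'$ is nonnegative near $\mu^*$ and has a zero of finite even order there. So $\mu^*$ is not a local maximum, and $g'>0>g''$ on some interval $(\mu^*-\delta,\mu^*)$. Start with $\mu$ in this interval and $\sigma<1$. The equations are
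$$\dot\mu=g'(\mu),\qquad \dot\sigma=g''(\mu)-K(\sigma-1).$$
They keep $\sigma<1$ and give $\mu(t)\uparrow\mu^*$. Thus unstable limits cannot be excluded from Theorem 4.1, even for almost all initial states.

*Example 5.2 (The update as printed in [1]):* Take one FALA and one CALA, with common payoff $F(1,x)=\eta(x)$ and $F(2,x)=\frac12\eta(x/L)$. Let $p$ be the probability of action 2. If $r'_i$ is used in (2.1), the first equation of the ODE becomes
$$\dot p=p(1-p)\,[F(2,\mu)-F(1,\mu)].$$
The state $p=0$, $\mu=0$, $\sigma=1+\bar\eta''(0)/K$ is an equilibrium. Its Jacobian is triangular with diagonal entries $-\frac12$, $\bar\eta''(0)$ and $-K$, so it is asymptotically stable. At this state, action 1 has expected payoff $\bar\eta(0)<\frac12$, while that of action 2 tends to $\frac12$ as $L\to\infty$. For large $L$, this stable equilibrium is not maximal.

*Example 5.3 (A potential but no maximal point):* Take two CALA's with
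$$F^1=\tfrac12\big(e^{-x_1^2}+e^{-(x_2-1)^2}\big),\qquad F^2=\tfrac12\big(e^{-x_1^2}+e^{-x_2^2}\big).$$
The ODE is the same as for the common payoff $F^2$. So the game has a potential and, by Theorem 4.2, an asymptotically stable equilibrium with $\mu=0$. For every $s$, however, the only local maximum of $G^1$ in $\mu$ is $(0,1)$, and that of $G^2$ is $(0,0)$. There is no maximal point. Hence part 3 of [1, Theorem 3.2] and the conclusion of [1, Theorem 3.3] can fail for different payoffs.

*Example 5.4 (An unstable strict maximal point):* Take two CALA's with $F^j(x)=\exp(-\frac12x^TA_j^{-1}x)$, where
$$A_1=\begin{pmatrix}10&3\\3&1\end{pmatrix},\qquad A_2=\begin{pmatrix}1&3\\3&10\end{pmatrix}.$$
At $s=(1,1)$ we have $G^j=13^{-1/2}\exp(-\frac12\mu^T(A_j+I)^{-1}\mu)$. Put $c=13^{-3/2}$. The state $\mu=0$, $\sigma_1=\sigma_2=1-2c/K$ is an equilibrium and a strict maximal point. Near it the equations for $\mu$ do not involve $\sigma$, and their Jacobian is
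$$c\begin{pmatrix}-2&3\\3&-2\end{pmatrix}.$$
This has the eigenvalue $c>0$. So part 4 of [1, Theorem 3.2] can also fail for different payoffs.

## VI. Discussion

Once the drift is computed, the convergence theorem rests on the identity (3.8) and the inequality (3.9). The weak convergence theory, the lemmas on Nash equilibria, the classification of equilibria and the invariance principle used in [1] are not needed. Neither are its assumptions A2)–A4), which require a smooth payoff with bounded gradient and finitely many maxima. Gaussian sampling supplies all the regularity. The theorem therefore also covers discontinuous payoffs, such as those arising from a finite training set.

The only nonelementary result we quote is Łojasiewicz's inequality, in its classical unconstrained form. It is a general fact about analytic functions, and it supplies the two steps left unproved in [1]. By [4], smoothness of a Lyapunov function alone would not give the instability step.

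As in [1], the step size tends to zero before time tends to infinity. We make no claim about the limit $k\to\infty$ at fixed $\lambda$. We have also not revisited the separate question of how closely maximal points approximate optima of the unsmoothed payoff.
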